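\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dF}{\mathrm{D}_{\Phi}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}

\begin{document}

\title{A short proof of the dimension-free convergence of empirical measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
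\maketitle

\begin{abstract}
Han, Hu and Long proved that empirical measures converge at a dimension-free rate in any integral probability metric whose test functions are uniformly Lipschitz and have small Rademacher complexity. We give a short, self-contained proof of their theorem in each of its three forms: 1.~independent random variables; 2.~independent stochastic processes; 3.~the particle approximation of a McKean-Vlasov equation. All three follow from one elementary martingale lemma. We apply the lemma to suprema over short time intervals, so that a path has to be controlled on only one interval at a time. Doob's $L^2$ inequality then replaces the chaining estimate for the modulus of continuity of a diffusion. The explicit constants of the original statements are kept or improved, and the result for processes holds under a weaker hypothesis.
\end{abstract}

\section{Introduction}

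In the Wasserstein metric, the empirical measure of $n$ samples in $\RR^d$ typically approaches its limit at the rate $n^{-1/d}$ when $d\ge3$ \cite{FG}. This rate is of little use for mean-field models with a high-dimensional state. For particle systems, one way to avoid it is to require the coefficients to depend on the measure smoothly or in a special form; see, \textit{e.g.}, \cite{ST,ZS,AL}. Han, Hu and Long \cite{HHL} instead changed the distance to an integral probability metric (IPM)
\begin{equation}\label{eq:ipm}
\dF(\mu,\mu')=\sup_{f\in\Phi}\Bigl|\int f\ud(\mu-\mu')\Bigr|.
\end{equation}
Their main result is that Lipschitz and Rademacher complexity bounds on $\Phi$ give a dimension-free rate. It is stated for random variables, for processes, and for McKean-Vlasov stochastic differential equations (SDEs) in \cite[Theorems 2.7, 2.11 and 4.3]{HHL}.

The proof in \cite{HHL}, the only one we know in this generality, uses different tools at each stage. For random variables, it combines symmetrization with the Efron-Stein inequality and with tensorization and concentration theorems for transport inequalities. For processes, it conditions on the paths, derives a Gaussian tail in the Rademacher signs from a one-sided bounded difference inequality, takes a union bound over a time grid, and integrates the tail. It then interpolates between grid points by the global modulus of continuity. For SDEs, it therefore needs a dimension-free bound on that modulus, and \cite[Appendix A]{HHL} develops one using exponential martingales, truncation and chaining.

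Our proof uses a single Doob martingale for all of this. Cut $[0,T]$ into $N$ intervals $I_p$, and let $G_p$ be the supremum over $I_p$ of the distance between the empirical and the true marginals. Each $G_p$ is a Lipschitz function of the sample paths. Under a second moment assumption alone, this gives
\[
\EE\max_{p\le N}G_p\le\max_{p\le N}\EE G_p+O\bigl(\sqrt{(\log N)/n}\bigr).
\]
On the right, the maximum is outside the expectation. Only the mean oscillation of one path on one fixed interval remains to be estimated, and for an SDE this is immediate.

The ingredients are classical. The martingale method goes back to Yurinskii \cite{Yur} and McDiarmid \cite{McD}; see \cite{DGW,Kon} for unbounded spaces. The tilting step in Lemma~\ref{lem}~(b) is due to Bobkov and G\"otze \cite{BG}. Lemma~\ref{lem}~(c) is a martingale form of Nemirovski's inequality \cite{DGVW,JN}, proved by his smoothing method with the exponential weights potential \cite{CL}. Bolley, Guillin and Villani \cite{BGV} worked interval by interval to obtain Wasserstein tail bounds under square-exponential moments. The coupling in Section~\ref{sec:mv} is the usual one \cite{Szn}, and is also used in \cite{HHL}. Our contribution is the observation that Nemirovski's argument, applied to the Doob martingale of $(G_1,\dots,G_N)$, removes both the tail estimates and the modulus of continuity from the proof of the rates.

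\medskip
We prove the following.
\begin{enumerate}
\item The theorem for random variables holds with its original constants (Theorem~\ref{thm:iid}). Here the symmetrization step is unchanged, and a few lines replace the three imported concentration results.
\item The theorem for processes holds with a smaller bound and a weaker regularity hypothesis (Theorem~\ref{thm:process}).
\item The particle system converges to the McKean-Vlasov SDE at the mean-square rate $(\log n)/n$, with the supremum over time inside the expectation (Theorem~\ref{thm:mv}).
\end{enumerate}
No result of \cite{HHL} is used. We do not revisit the other topics of that paper, such as the examples of test classes, the tail bound for interacting particles, and the application to games.

\medskip
\noindent\textbf{Notations.}
The space $(E,\|\cdot\|)$ is either Euclidean $\RR^d$ or $\cC=C([0,T];\RR^d)$ with the supremum norm. We write $\cP^p(E)$ for the laws on $E$ with a finite $p$th moment, $\cW_p$ for the Wasserstein metric, and $M_2(\mu)=(\int\|x\|^2\ud\mu)^{1/2}$. The law of $U$ is $\cL(U)$, and $L_n(\bx)=\frac1n\sum_{i=1}^n\delta_{x^i}$ for $\bx=(x^1,\dots,x^n)$. With $\cH(\tilde\mu|\mu)=\int\log\frac{\mathrm{d}\tilde\mu}{\mathrm{d}\mu}\ud\tilde\mu$, a law $\mu$ satisfies $\mathrm{T}_1(\kappa)$ if
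\[
\cW_1^2(\mu,\tilde\mu)\le2\kappa^2\cH(\tilde\mu|\mu)\qquad\text{for all }\tilde\mu\ll\mu.
\]

\section{Integral Probability Metrics and a Martingale Lemma}

The hypotheses on the test class in \eqref{eq:ipm} are those of \cite[Assumption 2.2]{HHL}.

\begin{assu}[function class]\label{as:class}
The class $\Phi$ of real functions on $\RR^d$ has three properties.
\begin{enumerate}
\item[(a)] The only signed measure that integrates every $f\in\Phi$ to zero is the zero measure.
\item[(b)] Both $A_1=\sup_{f\in\Phi}\mathrm{Lip}(f)$ and $A_2=\sup_{f\in\Phi}|f(0)|$ are finite.
\item[(c)] There is $A_3>0$ such that, for all $n$, all $x^1,\dots,x^n\in\RR^d$, and independent uniform signs $\xi_i$,
\[
\EE\sup_{f\in\Phi}\Bigl|\sum_{i=1}^n\xi_if(x^i)\Bigr|\le A_3\Bigl(\sum_{i=1}^n(\|x^i\|^2+1)\Bigr)^{1/2}.
\]
\end{enumerate}
\end{assu}

Averaging the inequality $|f(x)-f(y)|\le A_1\|x-y\|$ gives
\begin{equation}\label{eq:lip}
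\dF(\cL(U),\cL(V))\le A_1\EE\|U-V\|,\qquad
\dF(L_n(\bx),L_n(\by))\le\frac{A_1}{n}\sum_{i=1}^n\|x^i-y^i\|.
\end{equation}
Hence the distance from an empirical measure to a fixed law is $A_1/n$-Lipschitz in each sample. The next lemma contains all that we need about such functions.

\begin{lem}\label{lem}
Let $\bX=(X^1,\dots,X^n)$ have independent entries of law $\mu\in\cP^2(E)$, and put $M=M_2(\mu)$. Let $G,G_1,\dots,G_N:E^n\to\RR$ be $\ell$-Lipschitz in each argument.
\begin{enumerate}
\item[(a)] $\mathrm{Var}\,G(\bX)\le n\ell^2M^2$.
\item[(b)] If $\mu$ satisfies $\mathrm{T}_1(\kappa)$, then $\PP(G(\bX)-\EE G(\bX)\ge a)\le\exp(-a^2/(2n\ell^2\kappa^2))$ for $a>0$.
\item[(c)] $\EE\max_pG_p(\bX)\le\max_p\EE G_p(\bX)+\ell M\sqrt{8n\log N}$.
\end{enumerate}
\end{lem}

\begin{proof}
The martingale $S_i=\EE[G(\bX)\mid X^1,\dots,X^i]-\EE G(\bX)$ starts at $S_0=0$ and has increments
\begin{equation}\label{eq:incr}
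S_i-S_{i-1}=h_i(X^i)-\int h_i\ud\mu,\qquad
h_i(x)=\int G(X^1,\dots,X^{i-1},x,\by)\ud\mu^{\otimes(n-i)}(\by).
\end{equation}
Given $X^1,\dots,X^{i-1}$, the function $h_i$ is fixed and $\ell$-Lipschitz, and $X^i$ has law $\mu$.

For claim (a), the increments are orthogonal, and each has conditional variance at most $\int(h_i-h_i(0))^2\ud\mu\le\ell^2M^2$.

For claim (b), take $\lambda>0$ and a bounded $\ell$-Lipschitz function $h$. Let $\tilde\mu$ be the probability measure proportional to $e^{\lambda h}\mu$, and put $H=\cH(\tilde\mu|\mu)=\lambda\int h\ud\tilde\mu-\log\int e^{\lambda h}\ud\mu$. Then
\[
\log\int e^{\lambda(h-\int h\ud\mu)}\ud\mu
=\lambda\int h\ud(\tilde\mu-\mu)-H
\le\lambda\ell\kappa\sqrt{2H}-H\le\tfrac12\lambda^2\ell^2\kappa^2.
\]
Truncation and Fatou's lemma extend the resulting bound to unbounded $h$. Applying it conditionally to $h_n,\dots,h_1$ gives $\EE e^{\lambda S_n}\le e^{n\lambda^2\ell^2\kappa^2/2}$. Now use Markov's inequality with $\lambda=a/(n\ell^2\kappa^2)$.

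For claim (c), form the same martingale for the vector $(G_1,\dots,G_N)$. By \eqref{eq:incr}, we have $\|S_i-S_{i-1}\|_\infty\le\ell(\|X^i\|+M)$, so $\EE\|S_i-S_{i-1}\|_\infty^2\le4\ell^2M^2$. For $\lambda>0$, let
\[
\psi(z)=\frac1\lambda\log\sum_{p=1}^Ne^{\lambda z_p}\ge\max_pz_p,\qquad z\in\RR^N.
\]
The gradient $w=\nabla\psi(z)$ is a probability vector. The second derivative in a direction $v$ is $\lambda[\sum_pw_pv_p^2-(\sum_pw_pv_p)^2]\le\lambda\|v\|_\infty^2$. By Taylor's formula,
\[
\psi(S_i)\le\psi(S_{i-1})+\nabla\psi(S_{i-1})\cdot(S_i-S_{i-1})+\tfrac\lambda2\|S_i-S_{i-1}\|_\infty^2.
\]
The linear term has mean zero, so summing over $i$ yields
\[
\EE\max_p\bigl(G_p(\bX)-\EE G_p(\bX)\bigr)\le\EE\psi(S_n)\le\frac{\log N}{\lambda}+2\lambda n\ell^2M^2.
\]
The infimum of the right side over $\lambda$ is $\ell M\sqrt{8n\log N}$.
\end{proof}

\subsection{Convergence for Independent Random Variables}

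\begin{thm}[{\cite[Theorem 2.7]{HHL}}]\label{thm:iid}
Let Assumption~\ref{as:class} hold.
\begin{enumerate}
\item[(a)] $\dF$ is a metric on $\cP^1(\RR^d)$, and $\dF\le A_1\cW_1\le A_1\cW_2$.
\item[(b)] For compact $\cK\subset\RR^d$, the metric $\dF$ induces the weak topology on the set $\cP(\cK)$ of laws carried by $\cK$.
\item[(c)] Let $\bar\mu^n$ be the empirical measure of independent samples $X^1,\dots,X^n$ from $\mu\in\cP^2(\RR^d)$, and put $M=M_2(\mu)$. Then
\[
\EE\dF(\mu,\bar\mu^n)\le2A_3\sqrt{\frac{M^2+1}{n}},\qquad
\EE\dF^2(\mu,\bar\mu^n)\le\frac{A_1^2M^2+4A_3^2(M^2+1)}{n}.
\]
\item[(d)] If $\mu$ also satisfies $\mathrm{T}_1(\kappa)$, then for $a>0$,
\[
\PP\Bigl(\dF(\mu,\bar\mu^n)\ge2A_3\sqrt{\tfrac{M^2+1}{n}}+a\Bigr)\le\exp\Bigl(-\frac{na^2}{2A_1^2\kappa^2}\Bigr).
\]
\end{enumerate}
\end{thm}

\begin{proof}
For claim (a), symmetry and the triangle inequality are clear, and Assumption~\ref{as:class}~(a) separates distinct laws. Finiteness and the two bounds follow from \eqref{eq:lip} and Jensen's inequality.

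For claim (b), recall that $\cP(\cK)$ is weakly compact and that $\cW_1$ induces its weak topology \cite[Chapter 6]{Vil}. By (a), the identity map from $(\cP(\cK),\cW_1)$ to $(\cP(\cK),\dF)$ is a continuous bijection from a compact space to a metric space. It is therefore a homeomorphism.

For claims (c) and (d), let $\tilde X^1,\dots,\tilde X^n$ be an independent copy of the sample. Exchanging $X^i$ with $\tilde X^i$ preserves the joint law. Hence Jensen's inequality and Assumption~\ref{as:class}~(c) give
\begin{align*}
n\,\EE\dF(\mu,\bar\mu^n)
&\le\EE\sup_{f\in\Phi}\Bigl|\sum_i\bigl(f(X^i)-f(\tilde X^i)\bigr)\Bigr|
=\EE\sup_{f\in\Phi}\Bigl|\sum_i\xi_i\bigl(f(X^i)-f(\tilde X^i)\bigr)\Bigr|\\
&\le2A_3\,\EE\Bigl(\sum_i(\|X^i\|^2+1)\Bigr)^{1/2}\le2A_3\sqrt{n(M^2+1)}.
\end{align*}
The other two bounds follow from Lemma~\ref{lem}~(a) and (b), with $G(\bx)=\dF(\mu,L_n(\bx))$ and $\ell=A_1/n$.
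\end{proof}

\subsection{Convergence for Independent Stochastic Processes}

Now let $X^1,\dots,X^n$ be independent processes of law $\mu\in\cP^2(\cC)$. Write $\mu_t=\cL(X^1_t)$, $\bar\mu^n_t=L_n(\bX_t)$ and $M^2=\EE\sup_t\|X^1_t\|^2$. We measure regularity in time by
\[
\omega(h)=\sup_{0\le s\le T-h}\ \EE\sup_{s\le t\le s+h}\|X^1_t-X^1_s\|,\qquad0<h\le T.
\]
In contrast with the expected modulus of continuity, the supremum over $s$ is outside the expectation. The following theorem contains \cite[Theorem 2.11]{HHL}, which asserts (a) and (b) under the hypothesis \eqref{eq:modulus}, with $\phi(n)$ in place of $r(n)$.

\begin{thm}\label{thm:process}
Let Assumption~\ref{as:class} hold, and put $Z=\sup_{0\le t\le T}\dF(\mu_t,\bar\mu^n_t)$ and
\[
r(n)=2A_3\sqrt{\frac{M^2+1}{n}}+A_1\inf_{N\in\{1,2,\dots\}}\Bigl\{M\sqrt{\frac{8\log N}{n}}+2\,\omega\Bigl(\frac TN\Bigr)\Bigr\}.
\]
\begin{enumerate}
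\item[(a)] $\EE Z\le r(n)$ and $\EE Z^2\le A_1^2M^2/n+r(n)^2$.
\item[(b)] If $\mu$ satisfies $\mathrm{T}_1(\kappa)$, then $\PP(Z\ge r(n)+a)\le\exp(-na^2/(2A_1^2\kappa^2))$ for $a>0$.
\item[(c)] Suppose that, for some $Q,\alpha,\beta>0$,
\begin{equation}\label{eq:modulus}
\EE\sup_{|t-s|\le h}\|X^1_t-X^1_s\|\le Qh^\alpha\log^\beta(2T/h),\qquad0<h\le T,
\end{equation}
or only that $\omega(h)$ obeys this bound. Then, with $A=\max\{A_1,A_2\}$,
\[
r(n)\le\phi(n):=2\Bigl[A_3+8A+8A\sqrt{\frac{\log(2^{2\alpha}n)}{2\alpha}}\Bigr]\sqrt{\frac{M^2+1}{n}}
+\frac{2A_1QT^\alpha}{\sqrt n}\Bigl(\frac{\log(2^{4\alpha}n)}{2\alpha}\Bigr)^{\beta}.
\]
Moreover, $r(n)=O(\sqrt{(\log n)/n})$ for every value of $\beta$.
\end{enumerate}
\end{thm}

\begin{proof}
For claims (a) and (b), cut $[0,T]$ into $N$ closed intervals $I_1,\dots,I_N$ of length $T/N$, and define
\[
G_p(\bx)=\sup_{t\in I_p}\dF(\mu_t,L_n(\bx_t)),\qquad\bx\in\cC^n.
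\]
By \eqref{eq:lip}, these functions and their maximum $G$ are finite and $A_1/n$-Lipschitz in each path. Also $Z=G(\bX)$. Let $s$ be the left endpoint of $I_p$. For $t\in I_p$, the triangle inequality and \eqref{eq:lip} give
\[
\dF(\mu_t,\bar\mu^n_t)\le A_1\EE\|X^1_t-X^1_s\|+\dF(\mu_s,\bar\mu^n_s)+\frac{A_1}{n}\sum_{i=1}^n\|X^i_t-X^i_s\|.
\]
Take the supremum over $t\in I_p$ and then the expectation. By Theorem~\ref{thm:iid}~(c) at time $s$,
\[
\EE G_p(\bX)\le2A_3\sqrt{\frac{M^2+1}{n}}+2A_1\,\omega\Bigl(\frac TN\Bigr).
\]
As $N$ is arbitrary, Lemma~\ref{lem}~(c) gives $\EE Z\le r(n)$. Parts (a) and (b) of the lemma, applied to $G$, give the second moment and the tail bound.

For claim (c), note that $\omega(h)$ is at most the left side of \eqref{eq:modulus}. Choose $N=\lceil n^{1/(2\alpha)}\rceil\le2n^{1/(2\alpha)}$. Then
\[
\log N\le\frac{\log(2^{2\alpha}n)}{2\alpha},\qquad
\omega\Bigl(\frac TN\Bigr)\le\frac{QT^\alpha}{\sqrt n}\Bigl(\frac{\log(2^{4\alpha}n)}{2\alpha}\Bigr)^\beta,
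\]
and $r(n)\le\phi(n)$ term by term. The choice $N=\lceil n^{1/\alpha}\rceil$ gives $\omega(T/N)=O(n^{-1}\log^\beta n)$, which proves the last assertion.
\end{proof}

\section{Application to McKean-Vlasov Particle Systems}\label{sec:mv}

Let a filtered probability space carry independent $m$-dimensional Brownian motions $W,W^1,\dots,W^n$ and independent, identically distributed, $\mathcal F_0$-measurable initial values $\eta,\eta^1,\dots,\eta^n$ in $\RR^d$. The particle system $\bX^n=(X^{n,1},\dots,X^{n,n})$ and its limit $X$ are given by
\begin{align}
\mathrm{d}X^{n,i}_t&=B(t,X^{n,i}_t,\bar\mu^n_t)\ud t+\Sigma(t,X^{n,i}_t,\bar\mu^n_t)\ud W^i_t,
&X^{n,i}_0&=\eta^i,&\bar\mu^n_t&=L_n(\bX^n_t),\label{eq:particle}\\
\mathrm{d}X_t&=B(t,X_t,\mu_t)\ud t+\Sigma(t,X_t,\mu_t)\ud W_t,
&X_0&=\eta,&\mu_t&=\cL(X_t).\label{eq:mv}
\end{align}
An $L^2$-solution is a continuous adapted solution whose supremum norm is square integrable. We denote the Frobenius norm by $\|\cdot\|_F$.

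\begin{assu}[coefficients]\label{as:mv}
The map $(B,\Sigma):[0,T]\times\RR^d\times\cP^2(\RR^d)\to\RR^d\times\RR^{d\times m}$ is measurable. For some $K>0$ and all values of the arguments,
\begin{gather*}
\|B(t,x,\nu)-B(t,x',\nu')\|^2+\|\Sigma(t,x,\nu)-\Sigma(t,x',\nu')\|_F^2\le K^2\bigl(\|x-x'\|^2+\dF^2(\nu,\nu')\bigr),\\
\|B(t,0,\delta_0)\|+\|\Sigma(t,0,\delta_0)\|_F\le K,\qquad\EE\|\eta\|^2\le K^2.
\end{gather*}
\end{assu}

\begin{thm}[{\cite[Theorem 4.3]{HHL}}]\label{thm:mv}
Let Assumptions~\ref{as:class} and \ref{as:mv} hold.
\begin{enumerate}
\item[(a)] Each of \eqref{eq:particle} and \eqref{eq:mv} has a unique $L^2$-solution.
\item[(b)] Both $\EE\sup_t\|X^{n,i}_t\|^2$ and $\EE\sup_t\|X_t\|^2$ are bounded in terms of $K$, $T$ and $A_1$.
\item[(c)] For a constant $C=C(K,T,A_1,A_3)$ and all $n\ge2$,
\[
\EE\sup_{0\le t\le T}\dF^2(\mu_t,\bar\mu^n_t)\le C\,\frac{\log n}{n}.
\]
\end{enumerate}
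\end{thm}

\begin{rem}
The statement of (b) in \cite{HHL} lists only $K$ and $T$, while its proof allows dependence on $A_1$. This dependence is necessary. Take $d=1$, add the function $x\mapsto ax$ to any admissible class, and set $B(t,x,\nu)=a\int y\ud\nu(y)$, $\Sigma=0$ and $\eta=1$. Then $K=1$ works for every $a$, but $X_t=e^{at}$. We have also corrected a misprinted $x$ to $x'$ in the Lipschitz condition on $\Sigma$, and excluded $n=1$, where $\log n$ vanishes.
\end{rem}

\begin{proof}
We use one estimate from stochastic calculus. The Cauchy-Schwarz inequality, Doob's $L^2$ inequality and the It\^o isometry give, in every dimension,
\begin{equation}\label{eq:ito}
\EE\sup_{s\le u\le t}\Bigl\|\int_s^ub_v\ud v+\int_s^u\sigma_v\ud W_v\Bigr\|^2
\le(T+4)\int_s^t\EE\bigl(\|b_v\|^2+\|\sigma_v\|_F^2\bigr)\ud v.
\end{equation}

For claims (a) and (b), the usual Picard iteration treats both equations together. Write either one in integral form as $U=\Gamma U$, where the measure argument of $\Gamma U$ is $L_n(U_t)$ for \eqref{eq:particle} and $\cL(U_t)$ for \eqref{eq:mv}. Accordingly, let $[U]_t^2$ denote $\max_i\EE\sup_{s\le t}\|U^i_s\|^2$ or $\EE\sup_{s\le t}\|U_s\|^2$. In both cases, \eqref{eq:lip} and \eqref{eq:ito} give $[\Gamma0]_T\le K+K\sqrt{T(T+4)}$ and
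\begin{equation}\label{eq:picard}
[\Gamma U-\Gamma V]_t^2\le c\int_0^t[U-V]_s^2\ud s,\qquad c=(T+4)K^2(1+A_1^2).
\end{equation}
Thus $\Gamma^k$ is $\sqrt{(cT)^k/k!}$-Lipschitz on the Banach space of continuous adapted processes with $[U]_T<\infty$. It follows that $\Gamma$ has a unique fixed point, namely $\lim_k\Gamma^k0$, of norm at most $[\Gamma0]_T\sum_{k\ge0}\sqrt{(cT)^k/k!}$.

For claim (c), let $C$ denote varying constants that depend only on $K,T,A_1,A_3$. Let $Y^i$ solve \eqref{eq:mv} with the data $(\eta^i,W^i)$. The entries of $\bY=(Y^1,\dots,Y^n)$ are then independent copies of $X$. Put $Z=\sup_t\dF(\mu_t,L_n(\bY_t))$. By Assumption~\ref{as:mv}, \eqref{eq:lip} and (b),
\[
\EE\bigl(\|B(t,X_t,\mu_t)\|^2+\|\Sigma(t,X_t,\mu_t)\|_F^2\bigr)\le2K^2\bigl(1+(1+A_1^2)\EE\|X_t\|^2\bigr)\le C.
\]
So \eqref{eq:ito} gives $\omega(h)\le C\sqrt h$ for the law of $X$. Theorem~\ref{thm:process}~(a), with $N=n$, now yields
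\begin{equation}\label{eq:Z}
\EE Z^2\le C\,\frac{\log n}{n}.
\end{equation}

Finally, let $\Gamma$ be the map for the particle system. The integrals that define $\Gamma\bY$ and $\bY$ differ only in their measure arguments, $L_n(\bY_t)$ and $\mu_t$. Hence $[\Gamma\bY-\bY]_T^2\le C\,\EE Z^2$ by \eqref{eq:ito}. Since $\bX^n=\Gamma\bX^n$, inequality \eqref{eq:picard} gives
\[
[\bX^n-\bY]_t^2\le2c\int_0^t[\bX^n-\bY]_s^2\ud s+C\,\EE Z^2.
\]
By Gronwall's inequality, $[\bX^n-\bY]_T^2\le C\,\EE Z^2$. The triangle inequality and \eqref{eq:lip} then show that
\[
\EE\sup_{0\le t\le T}\dF^2(\mu_t,\bar\mu^n_t)\le2\,\EE Z^2+2A_1^2[\bX^n-\bY]_T^2\le C\,\EE Z^2,
\]
and \eqref{eq:Z} completes the proof.
\end{proof}

\section{Conclusion}

The dimension-free convergence theorem of \cite{HHL} follows, in all three forms, from symmetrization at a fixed time and one martingale lemma. The Rademacher hypothesis enters once, in Theorem~\ref{thm:iid}~(c). The passage to a supremum over time needs only the Lipschitz bound \eqref{eq:lip}, a second moment, and the mean oscillation on a single interval. That step therefore applies to any IPM with uniformly Lipschitz test functions, including $\cW_1$, once its fixed-time rate is put in place of the first term of $r(n)$.

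\end{document}
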